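\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Est}{\mathrm{EST}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assump}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}

\begin{document}
\title{Byzantine-Robust Federated Learning with Multi-Band Momentum: The Optimal Rate Under Biased Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-convex federated learning when the server sees only a noisy aggregate of the gradients, which Byzantine workers may bias in proportion to the true gradient. For soft $\gamma$-Byzantine resilient aggregation, Xu \emph{et al.} proved that server-side Nesterov momentum reduces the mean-square gradient to $O(K^{-1/2})$ in $K$ rounds. We improve this rate to $O(K^{-4/7})$, for every resilience angle $\gamma<\pi/2$, when the Hessian is Lipschitz and the mean of the aggregate is at most a constant multiple of the gradient in norm. This matches the best rate possible with unbiased gradients. Our server splits the trajectory into overlapping frequency bands and gives each band its own look-ahead point, which suppresses the noise while leaving the relative bias almost unchanged. The workers remain stateless. We show that the rate is optimal, obtain the optimal rate for every H\"older exponent of the Hessian, and prove that no server improves on $K^{-1/2}$ if either of the two conditions is dropped. For standard robust aggregation rules on heterogeneous data, the number of samples per worker falls from $O(\eps^{-4})$ to $O(\eps^{-7/2})$.
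\end{abstract}
\begin{IEEEkeywords}
Federated learning, Byzantine resilience, biased gradients, momentum, non-convex optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), a server trains a model from stochastic gradients that workers compute on their private data. When some workers are Byzantine, the server replaces the average of the uploads by a resilient aggregation rule~\cite{blanchard}. The output of such a rule contains two kinds of error. Sampling noise can be averaged out over many rounds. Bias is chosen by the adversary and cannot be averaged out.

Xu \emph{et al.}~\cite{xu} describe both errors by a condition that they call soft $\gamma$-Byzantine resilience. Their algorithm, Byrd-NAFL, applies Nesterov's momentum to the aggregate. With the best tuning, their main theorem guarantees a gradient of size $\eps$ after $O(\eps^{-4})$ rounds, and the noise is responsible for this order. The same order is attained without momentum.

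In the absence of adversaries, a Nesterov-type look-ahead reduces $\eps^{-4}$ to $\eps^{-7/2}$ when the Hessian is Lipschitz~\cite{cm}. The look-ahead point, however, can have a gradient far larger than $\eps$. An adversary whose bias is proportional to that gradient can then overwhelm the signal. We show that the faster rate can nevertheless be attained, for any fixed angle between the mean aggregate and the gradient below $\pi/2$.

\subsection{Related Works}
\paragraph{Byzantine resilience}
Worker-side momentum combined with a robust rule needs $O(\eps^{-4})$ samples per worker on smooth non-convex losses~\cite{karimireddy,mixing}. Shi \emph{et al.}~\cite{shi} prove that this order is optimal for methods built on robust rules, and Ruan \emph{et al.}~\cite{ruan} give tight error floors for robust stochastic gradient descent (SGD) under general heterogeneity. If heterogeneity grows with the gradient~\cite{gb}, so does the aggregation error. Gaucher \emph{et al.}~\cite{gaucher} use this observation to reduce Byzantine-robust learning to optimization with relative and absolute gradient errors, and they accelerate strongly convex problems when the relative error is small. Yin \emph{et al.}~\cite{yin} use a Lipschitz Hessian to escape saddle points under absolute errors.

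\paragraph{Biased gradients}
Positive alignment, a mean bounded by a multiple of the gradient, and a variance bound are the classical conditions for biased SGD~\cite{bt}, \cite[Assumption~4.3]{bcn}. The known complexity under these conditions is $O(\eps^{-4})$~\cite{bcn,as}. Lower bounds for biased derivative oracles are studied in~\cite{sb}, and limits on deterministic acceleration under relative errors in~\cite{vg}.

\paragraph{Second-order smoothness}
With unbiased gradients and a Lipschitz Hessian, the order $\eps^{-7/2}$ is attained in~\cite{fang} up to logarithms and in~\cite{cm,cmo} without them. The method closest to ours is that of Cutkosky and Mehta~\cite{cm}, which builds on implicit gradient transport~\cite{igt}. We know of no earlier method that attains this order under a constant relative bias.

\subsection{Our Contributions}
We keep the protocol of~\cite{xu}, in which a worker only returns a stochastic gradient at the point it receives.
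\begin{itemize}
\item We propose Byzantine-resilient multi-band momentum (Byrd-MB). In the dominant term of the bound of~\cite[Theorem~1]{xu}, it replaces the smoothness constant $L$ by a quantity $L_\eps$ that tends to zero with $\eps$. For a Lipschitz Hessian the rate improves from $K^{-1/2}$ to $K^{-4/7}$, with no logarithmic loss and no restriction on the angle (Theorem~\ref{thm:upper}).
\item We prove that the new term is optimal. We also prove that both conditions added to those of~\cite{xu} are needed. In particular, soft resilience alone forces $\Omega(\eps^{-4})$ rounds even for convex, infinitely differentiable losses (Theorem~\ref{thm:lower}).
\item For standard robust rules on heterogeneous data, we obtain $O(\eps^{-7/2})$ samples per worker in $O(\eps^{-2})$ rounds (Corollary~\ref{cor:robust}).
\end{itemize}

\textbf{Organization.} Section II states the model and explains the obstacle. Section III presents the algorithm and the results, and Section IV concludes. All proofs are in the appendices.

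\section{Problem Description and Preliminaries}
\subsection{Federated Learning with Byzantine Workers}
Among $N$ workers, the first $H>N/2$ are honest and hold losses $f_1,\dots,f_H$ on $\mathbb R^d$. The goal is a point with a small gradient of $f=\frac1H\sum_{n=1}^Hf_n$. The initial model $x_0$ is fixed, and $f(x_0)-\inf f\le\Delta$.

In round $k$ the server broadcasts a point $w_k$. Each honest worker returns a stochastic gradient at $w_k$, the other workers return arbitrary vectors, and the aggregation rule produces $\nabla_k$. We write $\E_k$ for the expectation conditional on the past, including $w_k$.

\subsection{Byzantine-Resilient Aggregation}
\begin{assump}[Soft $\gamma$-Byzantine resilience~\cite{xu}]\label{as:soft}
With $\rho=1-\sin\gamma>0$ and constants $c_1,c_2>0$, every round satisfies
\begin{equation}\label{eq:soft}
\inp{\E_k\nabla_k,\nabla f(w_k)}\ge\rho\norm{\nabla f(w_k)}^2,\qquad
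\E_k\norm{\nabla_k}^2\le c_1\norm{\nabla f(w_k)}^2+c_2 .
\end{equation}
\end{assump}
Since $c_1$ may be enlarged, we take $c_1>\rho^2$. The constant $c_2$ does not distinguish noise from bias. To separate them, let $c_3\in[0,c_2]$ be such that, in every round,
\begin{equation}\label{eq:mean}
\norm{\E_k\nabla_k}^2\le c_1\norm{\nabla f(w_k)}^2+c_3 .
\end{equation}
By Jensen's inequality, $c_3=c_2$ is always valid. The case $c_3=0$ is the classical model of~\cite{bt,bcn}. For instance, the bias bound $\norm{\E_k\nabla_k-\nabla f(w_k)}\le\sin\gamma\,\norm{\nabla f(w_k)}$, from which the alignment of Krum is derived in~\cite{blanchard}, gives $c_3=0$ once $c_1\ge4$. When $c_3=0$, the mean aggregate may still make the angle $\arccos(\rho/\sqrt{c_1})$ with the gradient, and this angle can be arbitrarily close to $\pi/2$.

\begin{assump}[Smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz. For some $\nu\in(0,1]$ and $M\in(0,\infty]$, we have $\norm{\nabla^2f(x)-\nabla^2f(x')}\le M\norm{x-x'}^\nu$ for all $x,x'$. The value $M=\infty$ imposes no second-order condition.
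\end{assump}
The hypotheses of~\cite[Theorem~1]{xu} correspond to $c_3=c_2$ and $M=\infty$. For an accuracy $0<\eps\le\sqrt{L\Delta}$, put
\begin{equation}\label{eq:Leps}
L_\eps=\min\bigl\{L,\,(M\eps^\nu)^{1/(1+\nu)}\bigr\},\qquad \Lambda=\frac{L\Delta}{\eps^2},\qquad
\Lambda_\eps=\frac{L_\eps\Delta}{\eps^2}+\ln(e\Lambda).
\end{equation}

\subsection{Revisiting Momentum and Look-Ahead}
For Byrd-NAFL with momentum factor $\beta\in[0,1)$, let $\phi_\beta=(2\beta^2-\beta+1)/(1-\beta)\ge1$. Theorem~1 of~\cite{xu} states that, for $\eta\le(1-\beta)\rho/(Lc_1\phi_\beta)$,
\[
\frac1K\sum_{k<K}\E\norm{\nabla f(w_k)}^2\le\frac{2(1-\beta)\Delta}{\rho\eta K}+\frac{L\phi_\beta c_2\eta}{(1-\beta)\rho}.
\]
After optimizing over $\eta$ and $\beta$, the right-hand side reaches $\eps^2$ at
\begin{equation}\label{eq:source}
K=\Theta\Bigl(\frac{c_1L\Delta}{\rho^2\eps^2}+\frac{c_2L\Delta}{\rho^2\eps^4}\Bigr).
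\end{equation}

Implicit gradient transport~\cite{igt,cm} averages, with factor $\beta$, gradients taken at $x_t+\frac{\beta}{1-\beta}(x_t-x_{t-1})$. The extrapolation magnifies the fast motion of the iterates. The averaging undoes this magnification and shrinks the noise along with it. For $\nu=1$, the look-ahead distance is of order $\sqrt{\eps/M}$, so the gradient at the look-ahead point can be of order $L\sqrt{\eps/M}$. This large gradient oscillates and cancels in the average, but the bias that it permits need not oscillate. Inserting a relative bias $s$ into that analysis therefore requires $s=O(\sqrt{M\eps}/L)$.

\section{Byrd-MB and Its Convergence Analysis}
We remove this obstacle by measuring fast and slow motion in separate rounds. Each reply is scaled back by the same scalar that magnified its query, so its bias is scaled back as well.

\subsection{Byrd-MB Algorithm}
The algorithm communicates through a routine $\Est(w,b)$, where $w$ is a point and $b\ge1$ is an integer batch size. We require that, conditionally on everything before the call,
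\begin{equation}\label{eq:est}
\E\norm{\Est(w,b)-\nabla f(w)}^2\le s^2\norm{\nabla f(w)}^2+\zeta^2+\frac{\varsigma^2}{b},\qquad 0\le s<1 .
\end{equation}
Under Assumption~\ref{as:soft}, the routine broadcasts $w$ in $\lceil12c_1/\rho^2\rceil b$ rounds and returns $\rho/c_1$ times the average of the aggregates. Appendix~\ref{app:thm1} verifies~\eqref{eq:est} for it.

Let $C_0\ge2$ be a sufficiently large absolute constant. Let $T=2^J$, $J\ge0$, be the largest power of two that is at most $\min\{L/L_\eps,\Lambda/\ln(e\Lambda)\}$, and set
\[
\delta=\frac{1-s}{C_0},\qquad m=\Bigl\lceil\frac1\delta\Bigr\rceil,\qquad\eta=\frac\delta L,\qquad q=1-\frac\delta T .
\]
For an integer $i$, put $\beta_i=\max\{0,1-2^{-i}\}$. Let $A_i$ be the filter that passes a sequence twice through the momentum average $\bar v_t=\beta_i\bar v_{t-1}+(1-\beta_i)v_t$. For each band $j\in\mathcal J=\{1-m,\dots,J\}$, define
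\begin{equation}\label{eq:bands}
\begin{aligned}
\alpha_j&=\min\{1,2^{3(j+m-J)/4}\},& F_j&=A_j-(1-\alpha_j)A_{j+m},\\
\tau_j&=\lceil\delta2^j\rceil,& b_j&=\max\bigl\{1,\lceil4^m(\varsigma/\eps)^22^{5(j-J)/4}\rceil\bigr\}.
\end{aligned}
\end{equation}
Only filters $A_i$ with $i\le J$ have a nonzero coefficient, and $\tau_j\le T$. The filters act on sequences indexed by $\mathbb Z$, with $x_t=x_0$ and $u^j_t=0$ for $t<0$.

\begin{algorithm}[ht]
\caption{Byzantine-Resilient Multi-Band Momentum (Byrd-MB)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $V_{-1}=T^{3/2}$
\FOR{$t=0,1,2,\dots$}
\FOR{$j\in\mathcal J$}
\STATE If $\tau_j$ divides $t$, set $p^j_t=(F_jx)_t/\alpha_j$ and $u^j_t=\alpha_j\Est(p^j_t,b_j)$; otherwise set $u^j_t=u^j_{t-1}$
\ENDFOR
\STATE Recombine the bands: $\hat g_t=\frac1m\sum_{j\in\mathcal J}(F_ju^j)_t$
\STATE Set $V_t=qV_{t-1}+(1-q)(1+\norm{\hat g_t}^2/\eps^2)$ and $\eta_t=\eta V_t^{-2/3}$
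\STATE Update $x_{t+1}=x_t-\eta_t\hat g_t$
\STATE If $\eta_0+\dots+\eta_t\ge\Delta/\eps^2$, set $S=t+1$ and leave the loop
\ENDFOR
\RETURN $\hat x=x_t$, with $t\in\{0,\dots,S-1\}$ drawn with probability proportional to $\eta_t$
\end{algorithmic}
\end{algorithm}

The server stores $O(J+m)$ vectors for the filters, and the workers store nothing. The design has three parts.
\begin{itemize}
\item The query $p^j_t=(A_jx)_t+(\alpha_j^{-1}-1)\bigl((A_jx)_t-(A_{j+m}x)_t\bigr)$ is a Nesterov-type look-ahead. For a quadratic loss, $\alpha_j\nabla f(p^j_t)$ equals the filter $F_j$ applied to the gradient sequence. Fast bands are strongly magnified and need small batches. Slow bands need large batches but are queried rarely.
\item Each frequency lies in $m$ bands, and near the edge of only a bounded number of them. Splitting and recombining therefore increases the relative error from $s$ to only $s+O(1/m)$. This is why every $s<1$ is admissible.
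\item The stepsize can drop at once but recovers slowly. The drop keeps the loss nearly quadratic over the memory of the filters, and the slow recovery preserves their norm bounds.
\end{itemize}
Several ingredients come from earlier work. Momentum buffers with different factors are combined in~\cite{aggmo}, analysis and synthesis filter banks are standard~\cite{vaidyanathan}, and gradients are tracked through their increments in~\cite{second}. The stepsize is an RMSProp-type variant of AdaGrad with an exponent above $1/2$~\cite{lo}. Bounding the gain from gradient errors to iterates follows the control viewpoint of~\cite{lrp}.

\subsection{Theoretical Results}
\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:soft} and~\ref{as:smooth} hold, and let $\eps>0$ satisfy $2c_3/c_1\le\eps^2\le L\Delta$. There is a constant $C_1$, depending only on $c_1/\rho^2$, such that Byrd-MB returns a point with $\E\norm{\nabla f(\hat x)}^2\le C_1\eps^2$, and its number of rounds $K$ satisfies
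\begin{equation}\label{eq:main}
\E K\le C_1\Bigl(\frac{L\Delta}{\eps^2}+\frac{c_2L_\eps\Delta}{\rho^2\eps^4}+\frac{c_2}{\rho^2\eps^2}\ln\frac{eL\Delta}{\eps^2}\Bigr).
\end{equation}
\end{theorem}

When $c_3=0$, every small $\eps$ is allowed. For a Lipschitz Hessian, the dominant term is then $c_2\Delta\sqrt M\rho^{-2}\eps^{-7/2}$. It does not involve $L$, and it is smaller than the corresponding term of~\eqref{eq:source} by the factor $\sqrt{M\eps}/L$. For general $\nu$, finite $M$ and an expected budget of $K$ rounds, the mean-square gradient is $O(K^{-(2+2\nu)/(4+3\nu)})$. This is faster than $K^{-1/2}$ for every $\nu>0$ and equals $K^{-4/7}$ at $\nu=1$.

Theorem~\ref{thm:upper} is a consequence of the following statement, which uses only~\eqref{eq:est}.

\begin{proposition}\label{prop}
Suppose Assumption~\ref{as:smooth} and~\eqref{eq:est} hold, and let $\eps>0$ satisfy $\zeta\le\eps\le\sqrt{L\Delta}$. For an absolute constant $C$, Algorithm~\ref{alg} satisfies $\E\norm{\nabla f(\hat x)}^2\le C\eps^2/\delta^2$. The expected number of calls to $\Est$ is at most $C\delta^{-4}\Lambda$, and the expected sum of their batch sizes is at most
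\[
C\delta^{-4}\Bigl(\Lambda+4^m\frac{\varsigma^2}{\eps^2}\Lambda_\eps\Bigr).
\]
\end{proposition}

We turn to lower bounds. A \emph{server} is any randomized procedure that knows the parameters and chooses $w_k$ from $\nabla_0,\dots,\nabla_{k-1}$. An \emph{instance} is a loss with $f(0)-\inf f\le\Delta$, together with a way of generating aggregates, such that Assumptions~\ref{as:soft} and~\ref{as:smooth} and~\eqref{eq:mean} hold. We say that \emph{$K$ rounds are necessary} if, in every sufficiently large dimension, each server has an instance on which $\min_{k\le K}\norm{\nabla f(w_k)}>\eps$ with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
Fix $L,M,\nu,\Delta,\rho,c_1,c_2,c_3$, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] Even when $c_3=0$, $c\,c_2L_\eps\Delta/(\rho^2\eps^4)$ rounds are necessary, where $c>0$ is an absolute constant.
\item[(b)] If $c_3>0$, then $c'\eps^{-4}$ rounds are necessary, where $c'>0$ does not depend on $\eps$. This holds even for convex, infinitely differentiable losses.
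\end{enumerate}
\end{theorem}

Part (a) adapts the argument of Arjevani \emph{et al.}~\cite{arjevani} and is included for completeness. Part (b) needs a different construction. An output can be treated as one more broadcast, so by Markov's inequality both parts also bound the expected number of rounds needed for $\E\norm{\nabla f(\hat x)}^2\le\eps^2/8$. Together with~\eqref{eq:source} and Theorem~\ref{thm:upper}, they determine the optimal number of rounds as $\eps\to0$:
\[
\Theta\bigl(\eps^{-4+\nu/(1+\nu)}\bigr)\quad\text{if $c_3=0$ and $M<\infty$},\qquad\qquad\Theta(\eps^{-4})\quad\text{otherwise}.
\]

As noted in~\cite{xu}, concrete rules may violate~\eqref{eq:soft} close to stationarity. Proposition~\ref{prop} applies to them directly, because the error in~\eqref{eq:est} need not have mean zero. A rule is $(N-H,\lambda)$-robust~\cite{mixing} if, for any $H$ of its inputs $g_1,\dots,g_H$ with mean $\bar g$, the squared distance from its output to $\bar g$ is at most $\frac\lambda H\sum_n\norm{g_n-\bar g}^2$.

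\begin{corollary}\label{cor:robust}
Let the rule be $(N-H,\lambda)$-robust and let Assumption~\ref{as:smooth} hold. Suppose that honest gradient samples are conditionally independent and unbiased with variance at most $\sigma^2$, and that
\[
\frac1H\sum_{n=1}^H\norm{\nabla f_n(x)-\nabla f(x)}^2\le\omega^2+B^2\norm{\nabla f(x)}^2\quad\text{for all }x,\qquad\lambda B^2<1 .
\]
Let $\Est(w,b)$ be one round in which each honest worker averages $b$ samples. If $\eps>0$ and $2\lambda\omega^2\le\eps^2\le L\Delta$, then Byrd-MB attains $\E\norm{\nabla f(\hat x)}^2\le C_2\eps^2$. In expectation, it uses at most $C_2\Lambda$ rounds and
\[
C_2\Bigl(\Lambda+\Bigl(\lambda+\frac1H\Bigr)\frac{\sigma^2}{\eps^2}\Lambda_\eps\Bigr)
\]
samples per worker. The constant $C_2$ depends only on $1-\lambda B^2$.
\end{corollary}

For $\nu=1$, the leading term is $(\lambda+1/H)\sigma^2\Delta\sqrt M\eps^{-7/2}$. The term $(\lambda+1/H)\sigma^2L\Delta\eps^{-4}$, which is optimal in~\cite{shi} without second-order smoothness, is larger by the factor $L/\sqrt{M\eps}$. The condition $\lambda B^2<1$ is the one required by robust gradient descent with exact local gradients~\cite{gb,gaucher}. For $B=0$, the heterogeneity model of~\cite{xu}, the constant $C_2$ is absolute.

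\begin{remark}[Scope of the results]
Because of the factor $4^m$, our constants are $C_1=\exp(O(c_1/\rho^2))$ and $C_2=\exp(O(1/(1-\lambda B^2)))$. The gain over~\eqref{eq:source} is therefore a gain in the order of $\eps$ at a fixed resilience level. We do not claim that the first and third terms of~\eqref{eq:main} are optimal. Theorem~\ref{thm:lower} concerns servers that see only the aggregates.
\end{remark}

\section{Concluding Remarks}
We have shown that a relative bias of any fixed angle below $\pi/2$ does not change the optimal stochastic rate on non-convex losses with a H\"older continuous Hessian. A server-side bank of momentum buffers attains this rate with stateless workers, whereas an additive term in the mean of the aggregate restores the order $\eps^{-4}$. Our results are theoretical, and we have not evaluated Byrd-MB numerically. It remains open whether the exponential dependence on the resilience level is necessary.

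\appendices
\section{Proof of Proposition~\ref{prop}}\label{app:prop}
In this appendix, $C$ denotes absolute constants that do not depend on $C_0$ and may change from line to line. We write $g_t=\nabla f(x_t)$ and $y^j=F_jg$. A filter is identified with its power series in the delay variable $z$, so that $A_i(z)=\bigl(\frac{1-\beta_i}{1-\beta_iz}\bigr)^2$. Let $R=q^{-1/2}$. Since $\delta\le1/2$, we have $R\le1+\delta/T$ and $q^{-T}\le1+2\delta$.

\subsection{The Filter Bank}
\begin{lemma}\label{lem:frame}
The filters $F_j$ have no poles in $|z|\le R$. On this disc,
\begin{equation}\label{eq:frame}
\sum_{j\in\mathcal J}|F_j|^2\le m+C,\qquad\Bigl|\sum_{j\in\mathcal J}F_j^2-m\Bigr|\le C,\qquad\sum_{j\in\mathcal J}(\tau_j-1)^2|1-z|^2|F_j|^2\le C\delta^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $i\le0$ we have $A_i=1$. For $0\le i\le J$ we have $A_i=(1+a_i)^{-2}$ with $a_i=(2^i-1)(1-z)$. On the disc, $\operatorname{Re}a_i\ge-1/2$, and hence $|1+a_i|\ge\max\{1/2,|a_i|\}$. It follows that
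\[
|A_i|\le\min\{4,|a_i|^{-2}\},\qquad|1-A_i|\le6|a_i| .
\]
Fix $z$. Let $i_0$ be the largest $i\in\{0,\dots,J\}$ with $|a_i|\le1$, and let $\chi_i=\mathbf 1\{i\le i_0\}$ for $i\in\mathbb Z$. Since $|a_{i+1}|\ge2|a_i|$, summing two geometric series gives $\sum_{i\le J}|A_i-\chi_i|\le C$.

If $j+m>J$, then $(1-\alpha_j)A_{j+m}$ and $\chi_{j+m}$ both vanish. Otherwise they differ by at most $|A_{j+m}-\chi_{j+m}|+\alpha_j$, and $\sum_{j\le J-m}\alpha_j\le3$. Therefore
\[
\sum_{j\in\mathcal J}\bigl|F_j-(\chi_j-\chi_{j+m})\bigr|\le C .
\]
The difference $\chi_j-\chi_{j+m}$ equals one for the $m$ indices $i_0-m<j\le i_0$, all of which lie in $\mathcal J$, and it equals zero otherwise. This proves the first two bounds.

In the third sum, the terms with $j\le0$ vanish. For $j\ge1$, we have $(\tau_j-1)|1-z|\le2\delta|a_j|$ and $|F_j|\le2\min\{4,|a_j|^{-2}\}$. The sum is again bounded by two geometric series.
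\end{IEEEproof}

\begin{lemma}\label{lem:gain}
Let $F$ be a matrix of rational filters with no poles in $|z|\le R$ and with operator norm at most $\Gamma$ there. Let $(\pi_t)_{t\in\mathbb Z}$ be nonnegative weights such that $q^t\pi_t$ is bounded, nonincreasing and eventually zero. Then every sequence $v$ that is constant for $t<0$ satisfies
\[
\sum_t\pi_t\norm{(Fv)_t}^2\le\Gamma^2\sum_t\pi_t\norm{v_t}^2 .
\]
\end{lemma}
\begin{IEEEproof}
First take $\pi_t=q^{-t}\mathbf 1\{t\le t_0\}$. The sequence $R^tv_t\mathbf 1\{t\le t_0\}$ is square summable. By causality, its image under $F(Rz)$ equals $R^t(Fv)_t$ for $t\le t_0$, so Parseval's identity gives the claim. General weights are nonnegative combinations of these.
\end{IEEEproof}

\subsection{The Look-Ahead Points}
\begin{lemma}\label{lem:taylor}
On every sample path, each query satisfies $\norm{\alpha_j\nabla f(p^j_t)-y^j_t}\le C\eps\alpha_j^{1/3}$.
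\end{lemma}
\begin{IEEEproof}
We first bound the motion of the iterates. Note that $V_t\ge1$ and $V_t\ge qV_{t-1}$. Using $q^{-1/3}-1\le1-q$, we obtain
\[
\norm{x_{t+1}-x_t}^2\le\frac{\eta^2\eps^2}{1-q}\,\frac{V_t-qV_{t-1}}{V_t^{4/3}}
\le\frac{\eta^2\eps^2}{1-q}\int_{qV_{t-1}}^{V_t}\frac{dv}{v^{4/3}}
\le\frac{3\eta^2\eps^2}{1-q}\bigl(V_{t-1}^{-1/3}-V_t^{-1/3}+1-q\bigr).
\]
The sum over $l$ consecutive steps is at most $3\eta^2\eps^2(T/\delta+l)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:motion}
\norm{x_t-x_{t-l}}^2\le3(\eps/L)^2\,l(T+l)\qquad(l\ge0).
\end{equation}

If $T=1$, then $F_j=1$ and $\alpha_j=1$ for all $j$, and the lemma is trivial. Let $T>1$. Then $L_\eps<L$, so $T\le L/L_\eps$ gives $M(\eps T/L)^{1+\nu}\le\eps$.

For $1\le i\le J$, the filter $A_i$ averages over a lag $l$ that is the sum of two independent geometric variables of mean $2^i-1$. For $i\le0$ the lag is zero. By~\eqref{eq:motion}, the average of $\norm{x_{t-l}-x_t}^2$ is at most $C(\eps/L)^22^iT$. The filters that occur in $F_j$ have $2^i\le2^{\min\{j+m,J\}}=T\alpha_j^{4/3}$. For them, this average is at most $D^2$, where $D=C(\eps T/L)\alpha_j^{2/3}$. In particular, $\norm{p^j_t-x_t}\le2D/\alpha_j$.

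Write $\nabla f(x)=g_t+\nabla^2f(x_t)(x-x_t)+r(x)$, where $\norm{r(x)}\le M\norm{x-x_t}^{1+\nu}$. Since $F_j(1)=\alpha_j$, the affine part cancels in $\alpha_j\nabla f(p^j_t)-y^j_t$. By Jensen's inequality, the rest has norm at most
\[
\alpha_jM(2D/\alpha_j)^{1+\nu}+2MD^{1+\nu}\le CM(\eps T/L)^{1+\nu}\alpha_j^{(2-\nu)/3}\le C\eps\alpha_j^{1/3}.
\]
This proves the lemma.
\end{IEEEproof}

Combining Lemma~\ref{lem:taylor} with~\eqref{eq:est}, we find that at each query time $t$ of band $j$,
\begin{equation}\label{eq:query}
\bigl(\E\bigl[\norm{u^j_t-y^j_t}^2\mid\text{steps before }t\bigr]\bigr)^{1/2}\le s\norm{y^j_t}+\theta_j,\qquad
\theta_j=C\eps\alpha_j^{1/3}+\alpha_j\zeta+\frac{\alpha_j\varsigma}{\sqrt{b_j}} .
\end{equation}
By~\eqref{eq:bands}, $\sum_j\alpha_j^{2/3}\le Cm$ and $\alpha_j^2\varsigma^2/b_j\le\eps^22^{(j-J)/4}$. Since $\zeta\le\eps$,
\begin{equation}\label{eq:theta}
\sum_j\theta_j^2\le Cm\eps^2 .
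\end{equation}

\subsection{The Error of the Recombined Gradient}
For now, replace $S$ by $\min\{S,S_0\}$ with $S_0$ deterministic. All expectations below are then finite by~\eqref{eq:est} and~\eqref{eq:motion}. For $t\ge S$, set $\eta_t=0$, $x_t=x_S$ and $u_t^j=0$. For $t<0$, set $\eta_t=(\eta/T)q^{|t|-1}$, and note that $\hat g_t=0$. Then $\eta_t\le\eta_{t-1}/q$ for every $t\in\mathbb Z$. Moreover,
\begin{equation}\label{eq:mass}
\sum_{t<0}\eta_t=\frac1L,\qquad\sum_{t\in\mathbb Z}\eta_t\le\frac1L+\frac\Delta{\eps^2}+\eta\le\frac{3\Delta}{\eps^2}.
\end{equation}
For a random sequence $v$, define
\[
\norm v_{(0)}^2=\E\sum_t\eta_t\norm{v_t}^2,\qquad\norm v_{(1)}^2=\E\sum_t\eta_{t-1}\norm{v_t}^2 .
\]
For a family $(v^j)_{j\in\mathcal J}$, the squared seminorms are summed over $j$. Lemma~\ref{lem:gain} applies to both sets of weights on every sample path. Put $d^j_t=(\tau_j-1)(y^j_t-y^j_{t-1})$. Lemma~\ref{lem:frame} gives
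\begin{equation}\label{eq:yd}
\norm y_{(i)}\le\sqrt{m+C}\,\norm g_{(i)},\qquad\norm d_{(i)}\le C\delta\norm g_{(i)}\qquad(i=0,1).
\end{equation}

For a given band, let $t^-=\tau_j\lfloor t/\tau_j\rfloor$ and $t^+=\tau_j\lceil t/\tau_j\rceil$. We decompose $u^j_t-y^j_t=o^j_t+h^j_t+e^j_t$ for $t<S$ as follows. The start-up error is $o^j_t=-\alpha_jg_0$ for $t<0$. The holding error is $h^j_t=y^j_{t^-}-y^j_t$ for $t\ge0$. The query error is $e^j_t=u^j_{t^-}-y^j_{t^-}$ for $t\ge0$. Each of the three is zero at the other times.

\emph{Start-up error.} Smoothness gives $\norm{g_0}^2\le2L\Delta$. By~\eqref{eq:mass}, $\norm o_{(0)}^2\le Cm\Delta$.

\emph{Holding error.} Each block of $\tau_j$ steps contains at most $\tau_j-1$ nonzero values $h^j_t$. Each is, up to sign, a sum of at most $\tau_j-1$ increments $y^j_l-y^j_{l-1}$ with $t^-<l\le t$, and $\eta_t\le q^{-T}\eta_l$ for these $l$. The Cauchy--Schwarz inequality and~\eqref{eq:yd} give
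\[
\norm h_{(0)}\le q^{-T/2}\norm d_{(0)}\le C\delta\norm g_{(0)} .
\]

\emph{Query error.} The block that starts at a query time $t$ has total weight at most $q^{-T}\tau_j\eta_{t-1}\mathbf 1\{t<S\}$, and this bound is determined before step $t$. By~\eqref{eq:query},
\begin{align*}
\norm{e^j}_{(0)}^2&\le q^{-T}\,\E\sum_{t\ge0,\ \tau_j\mid t}\tau_j\eta_{t-1}\bigl(s\norm{y^j_t}+\theta_j\bigr)^2\\
&\le q^{-T}\,\E\sum_{t>-\tau_j}\eta_{t^+-1}\bigl(s\norm{y^j_t}+\norm{y^j_{t^+}-y^j_t}+\theta_j\bigr)^2 .
\end{align*}
Sum over $j$ and apply Minkowski's inequality to the three terms. Use $\eta_{t^+-1}\le q^{-T}\eta_{l-1}$ for $t\le l\le t^+$, and expand the middle term into increments as for the holding error. With~\eqref{eq:theta} and~\eqref{eq:mass}, this yields
\[
\norm e_{(0)}\le q^{-T}\bigl(s\norm y_{(1)}+\norm d_{(1)}+C\sqrt{m\Delta}\bigr).
\]

\emph{Recombination.} By the definition of $\hat g$,
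\[
\hat g-g=\frac1m\sum_jF_j(u^j-y^j)+\Bigl(\frac1m\sum_jF_j^2-1\Bigr)g .
\]
Apply Lemmas~\ref{lem:frame} and~\ref{lem:gain} to the row $(F_j)_j$ and to the last filter. Then insert the three error bounds and~\eqref{eq:yd}, and use $1/m\le\delta$:
\begin{align*}
\norm{\hat g-g}_{(0)}&\le\frac{\sqrt{m+C}}m\norm{u-y}_{(0)}+\frac Cm\norm g_{(0)}\\
&\le(s+C\delta)\norm g_{(1)}+C\delta\norm g_{(0)}+C\sqrt\Delta .
\end{align*}
Smoothness gives $\norm{g_{t+1}}\le\norm{g_t}+\delta\norm{\hat g_t}$ for all $t$, and hence $\norm g_{(1)}\le(1+\delta)\norm g_{(0)}+\delta\norm{\hat g-g}_{(0)}$. Substitute this bound and move its last term to the left. Since $\delta=(1-s)/C_0$, a sufficiently large absolute $C_0$ gives
\begin{equation}\label{eq:key}
\norm{\hat g-g}_{(0)}\le\frac{1+s}2\norm g_{(0)}+C\sqrt\Delta .
\end{equation}

\subsection{Accuracy and Cost}
Since $\eta_t\le1/L$, the descent inequality gives, for $0\le t<S$,
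\[
f(x_{t+1})\le f(x_t)-\eta_t\inp{g_t,\hat g_t}+\frac{\eta_t}2\norm{\hat g_t}^2=f(x_t)-\frac{\eta_t}2\norm{g_t}^2+\frac{\eta_t}2\norm{\hat g_t-g_t}^2 .
\]
For $t<0$ we have $\norm{\hat g_t-g_t}=\norm{g_t}$. Summing, we obtain $\norm g_{(0)}^2\le2\Delta+\norm{\hat g-g}_{(0)}^2$. Together with~\eqref{eq:key}, this implies
\begin{equation}\label{eq:energy}
\norm g_{(0)}^2+\norm{\hat g}_{(0)}^2\le C\Delta/\delta^2 .
\end{equation}

Next we bound $S$. Let $\psi_t=(\eta_t/\eta)(1+\norm{\hat g_t}^2/\eps^2)$. Dividing the recursion for $V_t$ by $V_t^{2/3}$ gives $V_t^{1/3}\le q^{1/3}V_{t-1}^{1/3}+(1-q)\psi_t$. Unrolling this inequality and using $V_t\ge1$, we get
\[
1\le\min\{1,q^{(t+1)/3}\sqrt T\}+(1-q)\sum_{l=0}^tq^{(t-l)/3}\psi_l\qquad(0\le t<S).
\]
Sum over $t$ and use $1-q^{1/3}\ge(1-q)/3$. The result is $S\le C\delta^{-1}T\ln(eT)+3\sum_{t=0}^{S-1}\psi_t$. The choice of $T$ ensures $T\ln(eT)\le\Lambda$, so~\eqref{eq:mass} and~\eqref{eq:energy} give
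\begin{equation}\label{eq:steps}
\E S\le C\delta^{-3}\Lambda .
\end{equation}
These bounds do not depend on $S_0$. By monotone convergence, \eqref{eq:energy} and~\eqref{eq:steps} hold without truncation, and the algorithm stops almost surely. At that time $\sum_{t=0}^{S-1}\eta_t\ge\Delta/\eps^2$, so
\[
\E\norm{\nabla f(\hat x)}^2\le(\eps^2/\Delta)\norm g_{(0)}^2\le C\eps^2/\delta^2 .
\]

Finally, band $j$ is queried at most $(S+T)/\tau_j$ times. By~\eqref{eq:bands},
\[
\sum_j\frac1{\tau_j}\le2m,\qquad\sum_j\frac{b_j}{\tau_j}\le2m+\frac{4^m\varsigma^2}{\delta\eps^2T}\sum_{j\le J}2^{(j-J)/4}.
\]
The last series is bounded by an absolute constant, and $\Lambda/T\le2\Lambda_\eps$. Both cost bounds now follow from~\eqref{eq:steps}. \hfill\IEEEQED

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:robust}}\label{app:thm1}
By Proposition~\ref{prop}, it suffices to verify~\eqref{eq:est}. Write $g=\nabla f(w)$. We use Young's inequality in the form
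\begin{equation}\label{eq:young}
\norm{v+v'}^2\le(1+\vartheta/2)\norm v^2+(3/\vartheta)\norm{v'}^2\qquad(0<\vartheta\le1).
\end{equation}

\emph{Theorem~\ref{thm:upper}.} Let $\vartheta=\rho^2/c_1$ and $b'=\lceil12/\vartheta\rceil b$. In each of the $b'$ rounds, \eqref{eq:soft} and~\eqref{eq:mean} give
\[
\Bigl\|\frac\rho{c_1}\E_k\nabla_k-g\Bigr\|^2\le(1-\vartheta)\norm g^2+\frac{\vartheta c_3}{c_1}.
\]
By convexity, the average of these vectors obeys the same bound. The vectors $(\rho/c_1)(\nabla_k-\E_k\nabla_k)$ are martingale differences, so their average has second moment at most $\vartheta(\norm g^2+c_2/c_1)/b'$. By~\eqref{eq:young}, condition~\eqref{eq:est} holds with
\[
s^2=1-\vartheta/4,\qquad\zeta^2=2c_3/c_1,\qquad\varsigma^2=c_2/c_1\le c_2/\rho^2 .
\]
The number of rounds is $\lceil12/\vartheta\rceil$ times the sum of the batch sizes, and $1/\delta=O(1/\vartheta)$. This proves~\eqref{eq:main}.

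\emph{Corollary~\ref{cor:robust}.} Let $\vartheta=1-\lambda B^2$, and let $\bar g$ be the mean of the honest uploads. Then $\E\norm{\bar g-g}^2\le\sigma^2/(Hb)$. The honest uploads have no larger mean squared distance to $\bar g$ than to $g$, so robustness gives
\[
\E\norm{\Est(w,b)-\bar g}^2\le\lambda\bigl(\sigma^2/b+\omega^2+B^2\norm g^2\bigr).
\]
By~\eqref{eq:young}, condition~\eqref{eq:est} holds with $s^2=1-\vartheta/2$, $\zeta^2=2\lambda\omega^2$ and $\varsigma^2=3(\lambda+1/H)\sigma^2/\vartheta$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We hide a chain of directions in a random subspace and reveal them at random times, following~\cite{carmon,arjevani}. The notation of this appendix is independent of Appendix~\ref{app:prop}.

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, let $\Pi_\ell$ be the projection onto the span of $e_1,\dots,e_\ell$, and let $U:\mathbb R^{n+1}\to\mathbb R^d$ be a linear isometry. Write $y=U^\top x$ and $\hat y=\Pi_\ell y$. Given $\xi\in(0,1)$, call $x$ \emph{$\ell$-typical} if $\norm{y-\hat y}\le\xi\norm x$. This property is invariant under scaling of $x$.

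\begin{lemma}\label{lem:hide}
Fix $n$, $\xi$ and $p\in(0,1]$. Suppose that for every $d$ and $U$ we have a loss $f_U$ satisfying Assumption~\ref{as:smooth} and $f_U(0)-\inf f_U\le\Delta$. Suppose also that for $0\le\ell<n$ and $Z\in\{0,1\}$ we have a reply $\Xi_\ell(x,Z)$ that depends on $U$ only through $Ue_1,\dots,Ue_{\ell+Z}$. Assume that at every $\ell$-typical $x$ we have $\norm{\nabla f_U(x)}>\eps$, and that the reply with $Z\sim\mathrm{Bernoulli}(p)$ satisfies~\eqref{eq:soft} and~\eqref{eq:mean}. Then $K=\lfloor n/(4p)\rfloor$ rounds are necessary.
\end{lemma}
\begin{IEEEproof}
Take independent $\mathrm{Bernoulli}(p)$ coins $Z_k$ and set $\ell_k=Z_0+\dots+Z_{k-1}$. Let $\nabla_k=\Xi_{\ell_k}(w_k,Z_k)$ if $\ell_k<n$ and $w_k$ is $\ell_k$-typical, and let $\nabla_k=\rho\nabla f_U(w_k)$ otherwise. For every $U$ this defines an instance.

Draw $U$ uniformly. Consider an ideal run that replies $\Xi_{\ell_k}(w_k,Z_k)$ as long as $\ell_k<n$, whether or not $w_k$ is typical. By Markov's inequality, $\ell_K\ge n$ has probability at most $1/4$. Condition on the coins, the server's randomness and $Ue_1,\dots,Ue_{\ell_k}$. The ideal $w_k$ is then fixed, and each remaining column of $U$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence $w_k$ fails to be $\ell_k$-typical with probability at most $(n+1)/((d-n)\xi^2)$.

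For large $d$, a union bound shows that with probability at least $1/2$ we have $\ell_K<n$ and all of $w_0,\dots,w_K$ are typical. On this event the two runs coincide, and all these points have gradient norm above $\eps$. Some fixed $U$ achieves at least this probability.
\end{IEEEproof}

Below, $o(1)$ denotes a quantity that tends to zero as $\xi\to0$ with $n$ fixed, uniformly in $d$, $U$, $\ell$ and the $\ell$-typical point $x$. We choose $\xi$ last. Both constructions use a function $F$ whose second and third derivatives are bounded in operator norm by an absolute constant. Such a function satisfies $\norm{\nabla^2F(x)-\nabla^2F(x')}\le C\norm{x-x'}^\nu$ for all $\nu\in(0,1]$.

\subsection{Part (a)}
Let $\Psi=2+\arctan$. Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. Define
\[
G(y)=\Psi(y_1)+\sum_{i=2}^n\Phi(y_{i-1})\Psi(y_i),\qquad F(x)=\tfrac12\norm x^2-G(U^\top x).
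\]
Each coordinate occurs in at most two terms of $G$, so the derivative bounds hold. Also $F(0)-\inf F\le4n$ and $\norm{\nabla G}\le C\sqrt n$. For $\ell<n$, the vector $\nabla G(\hat y)$ lies in the span of $e_1,\dots,e_{\ell+1}$, and $\partial_{\ell+1}G(\hat y)\in[0,1]$.

Let $i\ge1$ be the first index with $\hat y_i<1/4$, which exists because $\hat y_n=0$. Then
\[
\hat y_i-\partial_iG(\hat y)\le\hat y_i-\frac1{1+\hat y_i^2}\le-\frac12 .
\]
Hence a typical $x$ with $\norm x\le2C\sqrt n+1$ has $\norm{\nabla F(x)}\ge1/2-o(1)$. Every larger $x$ has $\norm{\nabla F(x)}\ge\norm x/2$. For small $\xi$, every typical $x$ therefore satisfies $\norm{\nabla F(x)}>1/3$ and $\xi\norm x=o(1)\norm{\nabla F(x)}$.

Consider
\[
W=x-U\Pi_\ell\nabla G(\hat y)-\frac Zp\,\partial_{\ell+1}G(\hat y)\,Ue_{\ell+1}.
\]
This vector depends on $U$ as Lemma~\ref{lem:hide} requires, and its variance is at most $1/p$. Its mean is $x-U\nabla G(\hat y)$, which is within $C\xi\norm x=o(1)\norm{\nabla F(x)}$ of $\nabla F(x)$.

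Set $f_U(x)=\mu r^2F(x/r)$ with $\mu=L_\eps/C'$ and $r=3\eps/\mu$. Its gradient is $C\mu$-Lipschitz, and its Hessian has H\"older constant $C\mu r^{-\nu}\le C\mu^{1+\nu}\eps^{-\nu}$. Thus Assumption~\ref{as:smooth} holds for a large absolute $C'$. Take
\[
n=\Bigl\lfloor\frac{\mu\Delta}{36\eps^2}\Bigr\rfloor,\qquad p=\frac{36\rho^2\eps^2}{c_2}.
\]
For small $\eps$ we have $n\ge1$ and $p\le1$, and the initial gap is at most $4n\mu r^2\le\Delta$. Choose $\chi$ with $\rho<\chi<\min\{2\rho,\sqrt{c_1}\}$, and reply with $3\eps\chi W$, evaluated at $x/r$. At typical points, $\norm{\nabla f_U(x)}>\eps$. The reply has variance at most $c_2$, and its mean is within $o(1)\norm{\nabla f_U(x)}$ of $\chi\nabla f_U(x)$. For small $\xi$, it satisfies~\eqref{eq:soft} and~\eqref{eq:mean} with $c_3=0$. Lemma~\ref{lem:hide} proves (a).

\subsection{Part (b)}
We start from a path of differences, as in Nesterov's convex lower bound~\cite{nesterov}. The idea is that a large gradient can always be answered by magnifying its component in the directions that the server already knows. Put $r_i(y)=y_i-y_{i+1}-n^{-1/2}$ for $1\le i\le n$, with $y_{n+1}:=0$, and define
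\[
F(x)=\sqrt{1+\norm{r(y)}^2+\norm{x-Uy}^2}+\frac1{\sqrt n}\ln\Bigl(1+\exp\bigl(y_0+\xi\sqrt{1+\norm x^2}\bigr)\Bigr).
\]
The first term is $\sqrt{1+\norm\cdot^2}$ composed with an affine map whose linear part has norm at most $2$. The second is an increasing convex function of a convex function, and both have bounded derivatives of orders one to three. Hence $F$ is convex and infinitely differentiable, and the derivative bounds hold. Moreover, $F\ge0$ and $F(0)\le3$.

Let $x$ be $\ell$-typical with $\ell<n$. Define
\[
x'=x-U\hat y,\qquad Q=\sqrt{1+\norm{r(\hat y)}^2+\norm{x'}^2},\qquad a_i=r_i(\hat y)/Q,\qquad a_0=0,
\]
\[
v=\sum_{i=1}^\ell(a_i-a_{i-1})Ue_i+\frac{x'}Q,\qquad\varphi=a_{\ell+1}-a_\ell,\qquad h=\max\Bigl\{\norm v,\frac1{8n}\Bigr\}.
\]
These quantities depend on $U$ only through $Ue_1,\dots,Ue_\ell$. For $i>\ell$ we have $a_i=-1/(Q\sqrt n)$. The two parts of $v$ are orthogonal, and $\norm v\le2$.

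Since $r$ is an invertible affine function of $(y_1,\dots,y_n)$, we have $\norm x\le C_nQ$ for a constant $C_n$ depending only on $n$. Thus $(r(y),x-Uy)$ is within $o(1)Q$ of $(r(\hat y),x')$. Typicality also makes the argument of the exponential nonnegative. Consequently,
\begin{equation}\label{eq:gradF}
\nabla F(x)=v+\varphi\,Ue_{\ell+1}+\frac{\theta}{\sqrt n}\,Ue_0+o(1)\qquad\text{for some }\theta\in[1/2,1].
\end{equation}
The inner products of $v$ with $Ue_0$ and $Ue_{\ell+1}$ are $y_0/Q$ and $y_{\ell+1}/Q$, and both are $o(1)$. In particular, $\norm{\nabla F(x)}>1/(3\sqrt n)$ for small $\xi$.

We need two estimates. First,
\[
a_\ell^2=\sum_{i=1}^\ell(a_i-a_{i-1})(a_i+a_{i-1})\le2\norm v,
\]
so $\varphi^2\le4\norm v+2/n$. By~\eqref{eq:gradF}, for small $\xi$,
\begin{equation}\label{eq:upperF}
\norm{\nabla F(x)}^2\le6\norm v+3/n+o(1)\le32h .
\end{equation}
Second, we claim that
\begin{equation}\label{eq:lowerF}
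\norm v^2/h+|\varphi|/\sqrt n\ge h .
\end{equation}
This is clear if $\norm v=h$. Otherwise $\norm v<1/(8n)$, which gives $|a_i|\le1/(8\sqrt n)$ for $i\le\ell$ and $\norm{x'}/Q\le1/8$. Then
\[
1=\frac1{Q^2}+\sum_{i=1}^na_i^2+\frac{\norm{x'}^2}{Q^2}\le\frac2{Q^2}+\frac1{32},
\]
so $Q<2$. Hence $|\varphi|\ge\frac1{2\sqrt n}-\frac1{8\sqrt n}$, and~\eqref{eq:lowerF} follows.

Take $p=1/n$ and $W=v/h+Z\sqrt n\operatorname{sgn}(\varphi)\,Ue_{\ell+1}$. Then $\E\norm W^2\le4$. By \eqref{eq:gradF}--\eqref{eq:lowerF}, for small $\xi$,
\[
\inp{\E W,\nabla F(x)}\ge h-o(1)\ge h/2\ge\norm{\nabla F(x)}^2/64 .
\]

Finally, set $f_U(x)=(\Delta/3)F(3\kappa x/\Delta)$, so that $\nabla f_U(x)=\kappa\nabla F(3\kappa x/\Delta)$ and the initial gap is at most $\Delta$. Choose $\kappa>0$, independently of $\eps$, so small that Assumption~\ref{as:smooth} holds and $2^{14}\rho^2\kappa^2\le c_3$. Reply with $64\rho\kappa W$, evaluated at $3\kappa x/\Delta$. This reply has the alignment required in~\eqref{eq:soft}. Its second moment is at most $c_3\le c_2$, so the rest of~\eqref{eq:soft} and~\eqref{eq:mean} hold as well. With $n=\lfloor\kappa^2/(9\eps^2)\rfloor$, the gradient norm exceeds $\eps$ at every typical point. Lemma~\ref{lem:hide} shows that $\lfloor n^2/4\rfloor$ rounds are necessary, which proves (b). \hfill\IEEEQED

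\end{document}
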